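# Drifting Touch Points and the Speed of Central Path Following in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the function space central path of a problem with both control and state constraints be followed with a constant reduction factor for the duality gap parameter $\mu$? We answer this for linear-quadratic problems with one bounded control and one state constraint of order at least two, active only at nondegenerate touch points. Each touch point carries a multiplier peak whose width is of order $\mu$. Transversal junctions of the control constraint displace the peak by an amount of order $\mu\log(1/\mu)$, unless an explicit coefficient vanishes. In the presence of this drift, following the path within a sufficiently narrow neighborhood takes at least a multiple of $\log^2(1/\mu)$ linear solves, for predictors of any order. A Fischer–Burmeister short step method, started near the path, attains this bound. If the state constraint is relaxed by $\sqrt\mu$ instead of $\mu$, the same method converges linearly, even without strict complementarity for the control constraints away from the touch points. No exponent in $(1/2,1]$ achieves this for the whole class.

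**Keywords:** interior point methods in function space, state constraints, touch points, iteration complexity

**MSC:** 49M15, 65K10, 90C51

## 1 Introduction

Interior point methods for optimal control can be posed directly in function space, where the number of Newton steps does not refer to any mesh. What is known about this number depends on the type of constraint. (a) For *control constraints* and *mixed constraints*, the multipliers are functions, and short step methods converge linearly (Weiser [13], Prüfert, Tröltzsch, and Weiser [11]). (b) For *pure state constraints*, the multipliers are measures. Here Malisani [8] proves convergence of the path along subsequences, and Schiela [12] proves convergence of a path following method. Kruse and Ulbrich [7] estimate Newton steps after smoothing the constraint, and Azmi and De Marchi [4] count updates of the barrier parameter. To our knowledge, these results do not decide whether a bounded number of Newton steps per halving of the parameter suffices all the way down to zero.

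Weiser and Deuflhard [14] relax both types of constraint by the same parameter $\mu$. They design their predictor on the expectation of roughly constant reduction factors, and they describe how Dirac multipliers are approximated by ever sharper peaks. These two observations suggest a question: *does a peak stay in place, relative to its width, while it sharpens?*

In general it does not. We study linear-quadratic problems whose state constraint is active only at nondegenerate touch points (Assumption 2.1). The control constraints are relaxed by $\mu$ and the state constraint by $\nu=\mu^\beta$, with $1/2\le\beta\le1$. The peaks then have width of order $\nu$. The junction layers of the *control* constraints perturb the control by an amount of order $\mu K(\mu)$ in $L^1$, where $K$ is an explicit integral, and this perturbation moves the peaks. The ratio of the two scales,
$$\kappa(\mu)=1+\mu K(\mu)/\nu,$$
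takes the role that the square root of the dimension has in linear programming. Starting near the path, reduction factors $1-c/\kappa$ are always admissible. Under a non-cancellation condition, the resulting step count is optimal for methods that stay near the path. For the usual choice $\beta=1$ and transversal junctions, this count is of order $\log^2(1/\mu)$. For $\beta=1/2$, the ratio $\kappa$ is bounded for every problem in the class, and linear convergence follows.

Several ingredients have precedents. Terms of size $\mu\log\mu$ in control constrained problems were studied by Alvarez, Bolte, Bonnans, and Silva [3]. Slow progress along a curved semi-infinite constraint goes back to Powell [10]. Counting pieces of curves in a neighborhood of the path is a standard way to obtain lower bounds; see Allamigeon et al. [2]. The curvature term at touch points is taken from second order theory (Bonnans and Hermant [5]), and our induction for the short step method follows Monteiro and Adler [9]. Separate parameters for control and state constraints are already used in practice [1]. The contributions here are the drift formula, the matching complexity bounds, and the coupling $\nu=\sqrt\mu$.

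Section 2 describes the path near touch points, bounds the Newton operator in a suitable local norm, and computes the drift. Section 3 derives the upper and lower complexity bounds. Section 4 works out examples for the double integrator.

## 2 The Central Path in the Presence of Touch Points

We consider the problem
$$\min\ \frac12\int_0^1 (u-u_d)^2+(y-y_d)^TP(y-y_d)\,dt$$
subject to
$$y'=Ay+Bu,\quad y(0)=y_0,\quad |u|\le1,\quad h^Ty+g_0\ge0 .$$
The control is scalar, all data are smooth functions of $t\in[0,1]$, and $P$ is symmetric positive semidefinite. We assume $h^TB\equiv0$, so the state constraint has order at least two.

After elimination of the state, the cost is $J(u)=\frac12\langle u,u+Qu\rangle-\langle q,u\rangle$ up to a constant, and the state constraint reads $g+Su\ge0$. Here $q$ and $g$ are smooth, and $Q$ is symmetric positive semidefinite with a Lipschitz kernel. The kernel $k(t,s)$ of $S$ is smooth for $s\le t$ and vanishes for $s\ge t$. Hence
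$$
\begin{aligned}
&\|Su\|_{C^1}+\|S^*u\|_{\rm Lip}+\|Qu\|_{\rm Lip}\le C\|u\|_1,\\
&(Su)''(t)=k_t(t,t)u(t)+\int_0^tk_{tt}(t,s)u(s)\,ds .
\end{aligned}\tag{2.1}
$$
Let $\Pi$ denote the projection onto $[-1,1]$. The following assumption holds throughout the paper.

**Assumption 2.1.** *There is a feasible $u^*$ such that $w_0^*=g+Su^*$ vanishes exactly at $t_1^*,\dots,t_n^*\in(0,1)$, $n\ge1$, and*
$$u^*=\Pi(p^*),\qquad p^*=q-Qu^*+\sum_jm_jk(t_j^*,\cdot),\qquad m_j>0 .$$
*Moreover:*

1. *$a_j:=(w_0^*)''(t_j^*)>0$ and $|p^*(t_j^*)|\ne1$ for all $j$.*
2. *The functions $k(t_j^*,\cdot)$ are linearly independent on $\Omega=\{|p^*|<1\}$.*

The displayed equations are the optimality conditions, so $u^*$ is the unique solution. Nothing else is assumed about the *junction set* $Z=\{|p^*|=1\}$, which may have positive measure.

Fix disjoint closed intervals $I_j\subset(0,1)$, centered at $t_j^*$, on which $(w_0^*)''>0$ and $|p^*|\neq1$. By condition 2, there are bounded functions $\phi_l$, supported in a set $\{|p^*|\le1-c\}$, with $S\phi_l(t_j^*)=\delta_{jl}$. For large $L$ and small $\epsilon$, the control $(1-\epsilon)u^*+\epsilon L\sum_l\phi_l$ satisfies all constraints with a positive margin. We call it the Slater point.

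### 2.1 Existence and Shape

Let $\mathcal V$ be the affine space of all $v=(u,w,\eta)\in L^\infty(0,1)^7$ with
$$
\begin{aligned}
&w_0=g+Su,\qquad w_1=1+u,\qquad w_2=1-u,\\
&u-\eta_1+\eta_2=p:=q-Qu+S^*\eta_0 .
\end{aligned}\tag{2.2}
$$
Fix $\beta\in[1/2,1]$, and put $\nu=\mu^\beta$ and $\boldsymbol\mu=(\mu_0,\mu_1,\mu_2)=(\nu,\mu,\mu)$. The *central path* $v(\mu)\in\mathcal V$ is defined by
$$\psi(w_i,\eta_i;\mu_i)=0,\qquad \psi(w,\eta;\mu)=w+\eta-\sqrt{w^2+\eta^2+2\mu},\tag{2.3}$$
where $\psi$ is the smoothed Fischer–Burmeister function [6]. Equivalently, $w,\eta>0$ and $w_i\eta_i=\mu_i$. For $\beta=1$ this is the system of [14], with the linear state and adjoint equations eliminated.

We use the relative residual $r_i=w_i\eta_i/\mu_i-1$ and the neighborhoods
$$\mathcal N_\epsilon(\mu)=\{v\in\mathcal V:\ w,\eta>0,\ \|r\|_\infty\le\epsilon\}.$$
The linearized system for a direction $\delta v$ parallel to $\mathcal V$ is
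$$\eta_i\,\delta w_i+w_i\,\delta\eta_i=\mu_if_i,\qquad i=0,1,2.\tag{2.4}$$

Constants $c,C>0$ depend only on the problem and on $\beta$. The symbol $\asymp$ denotes two-sided bounds with such constants. All estimates are for sufficiently small $\mu$, and $o(\cdot)$ refers to $\mu\to0$.

**Lemma 2.2.** *For every $W\in L^\infty(0,1)^3$ with positive essential infimum, there is exactly one $v\in\mathcal V$ with $w,\eta>0$ and $w_i\eta_i=W_i$. It depends smoothly on $W$. System (2.4) is uniquely solvable in $L^\infty$, also if its coefficients are replaced by any positive functions bounded away from $0$ and $\infty$.*

*Proof.* The strictly convex functional $J-\sum_i\int W_i\log w_i$ is weakly lower semicontinuous on the weakly compact feasible set, and it is finite at the Slater point. So it has a unique minimizer. Differentiating towards the Slater point, monotone convergence shows that $\eta_i:=W_i/w_i$ is integrable. As $w_0$ is Lipschitz, this forces $\min w_0>0$.

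Variations supported in $\{|u|\le1-\epsilon\}$ now give (2.2), so $\eta_1-\eta_2$ is bounded. Since $w_1+w_2=2$, both $\eta_1$ and $\eta_2$ are bounded. Conversely, every solution is a minimizer by convexity.

Eliminating $\delta w$ and $\delta\eta$ from (2.4) leaves an equation for $\delta u$ with the operator
$$1+d+Q+S^*(\eta_0/w_0)S,\qquad d=\eta_1/w_1+\eta_2/w_2 .$$
This operator is coercive on $L^2$, and by (2.1) bounded data give bounded solutions. Only positivity and boundedness of the coefficients were used. The implicit function theorem gives smoothness. ∎

**Lemma 2.3.** *Uniformly for $v\in\mathcal N_{1/2}(\mu)$, we have $u\to u^*$ and $p\to p^*$ in $L^\infty$, $\int_{I_j}\eta_0\to m_j$, and*
$$|u-\Pi(p)|\le\sqrt{3\mu},\qquad w_i+\eta_i\ge c\big(\big||p|-1\big|+\sqrt\mu\big)\quad(i=1,2).\tag{2.5}$$
*The slack $w_0$ has a unique minimizer $t_j$ in $I_j$, with $t_j\to t_j^*$ and $w_0'(t_j^*)=(a_j+o(1))(t_j^*-t_j)$. Let $T_j$ be the interval centered at $t_j$ with half the length of $I_j$, and write $s=t-t_j$ on $T_j$. With $\rho(t)=\nu+\min_j|t-t_j|$,*
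$$w_0\asymp\rho^2,\qquad \eta_0\asymp\nu/\rho^2,\qquad\Big|\int_{T_j}\frac{s}{w_0}\,dt\Big|\le C.\tag{2.6}$$
*On the central path, locally uniformly in $x\in\mathbb R$,*
$$\ell_j^{-2}\,w_0(t_j+\ell_jx)\to\frac{a_j}2(1+x^2),\qquad \ell_j=\frac{2\pi\nu}{a_jm_j}.\tag{2.7}$$

*Proof.* The solution satisfies (2.2) with $\eta_0^*=\sum m_j\delta_{t_j^*}$, $\eta_1^*=(-1-p^*)_+$, and $\eta_2^*=(p^*-1)_+$. Subtracting the two systems and testing with $u-u^*$ gives
$$\|u-u^*\|_2^2+\sum_i\int\eta_iw_i^*\le\sum_i\int\eta_iw_i\le C\nu .$$
Thus $\eta_0\to0$ in $L^1$ away from the touch points, and $\eta_1,\eta_2\to0$ in $L^1$ on the supports of the $\phi_l$. Testing with $\phi_l$ gives $\int\eta_0S\phi_l\to m_l$. Since $\sum_lS\phi_l\ge1/2$ near the touch points, $\eta_0$ is bounded in $L^1$ and tends weakly\* to $\eta_0^*$. Hence $p\to p^*$ uniformly, with bounded Lipschitz constants.

The same subtraction, applied pointwise to $u$ and $\Pi(p)$, gives $(u-\Pi(p))^2\le w_1\eta_1+w_2\eta_2\le3\mu$. Next, $w_i+\eta_i\ge\sqrt{2\mu}$, and the second bound in (2.5) is trivial where $w_i\ge1$. Where $w_2<1$, we have $\eta_1\le3\mu/2$ and $w_2-\eta_2=1-p-\eta_1$, which proves it for $i=2$. The case $i=1$ is symmetric.

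By (2.1), $w_0\to w_0^*$ in $W^{2,\infty}$, and $w_0''$ is within $C\sqrt\mu$ of a function with bounded Lipschitz constant. This gives the assertions about $t_j$, and $w_0\asymp w_0(t_j)+(t-t_j)^2$ on $I_j$. Therefore $1\asymp\int_{I_j}\eta_0\asymp\nu/\sqrt{w_0(t_j)}$, which proves the first two relations in (2.6). Moreover,
$$|w_0(t_j+s)-w_0(t_j-s)|\le C(|s|^3+\sqrt\mu\,s^2).$$
So the integral in (2.6) is bounded by
$$C\int_0^1\frac{s^4+\sqrt\mu\, s^3}{(\nu+s)^4}\,ds\le C\big(1+\sqrt\mu\log(1/\nu)\big)\le C .$$

Finally, let $b$ be a limit point of $w_0(t_j)/\nu^2$ on the central path. Dominated convergence gives $m_j=\int_{\mathbb R}(b+a_jx^2/2)^{-1}dx$. Hence $b=2\pi^2/(a_jm_j^2)$, which is (2.7). ∎

### 2.2 A Local Norm

Define
$$D=\sqrt{(|p^*|-1)^2+4\mu},\qquad K(\mu)=\int_0^1\frac{dt}{D},\qquad\Lambda(\mu)=\mu K(\mu),\qquad\kappa(\mu)=1+\frac{\Lambda(\mu)}\nu .$$
The function $K$ is nonincreasing, while $\sqrt\mu K$ is nondecreasing and at most $1/2$. Consequently,
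$$\sqrt{\mu/\tilde\mu}\le\frac{\Lambda(\mu)}{\Lambda(\tilde\mu)}\le\frac\mu{\tilde\mu}\quad(\tilde\mu\le\mu),\qquad\int_0^\mu K\le2\Lambda(\mu),\qquad\nu\kappa\le\tfrac32\sqrt\mu .\tag{2.8}$$
For $v\in\mathcal N_{1/2}(\mu)$ we introduce the local norm
$$\|f\|_v=\|f_0\|_\infty+\int_0^1\frac{|f_0|}{\sqrt{w_0}}\,dt+\kappa(\mu)\big(\|f_1\|_\infty+\|f_2\|_\infty\big).$$
It satisfies $\|f\|_\infty\le\|f\|_v$ and $\|f\bar f\|_v\le\|f\|_v\|\bar f\|_\infty$, where products are taken componentwise.

A constant $f_0$ has norm of order $\log(1/\nu)$. The next theorem shows that, by the near symmetry of the peaks, this logarithm does not enter the Newton correction.

**Theorem 2.4.** *Let $v\in\mathcal N_{1/2}(\mu)$, let $f=(b,0,0)+\tilde f$ with $b\in\mathbb R$, and put $N=|b|+\|\tilde f\|_v$. Let $\delta v$ solve (2.4), and write*
$$z=\delta w_0,\qquad X=\delta w/w,\qquad M_j^0=\int_{T_j}\delta\eta_0\,dt,\qquad M_j^1=\int_{T_j}s\,\delta\eta_0\,dt .$$
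*Then*
$$\|\delta u\|_1+\|\delta p\|_2+\|z\|_{C^1}+|M_j^0|+|M^1_j|\le C\nu N,\qquad|z|\le C\nu N\rho,\tag{2.9}$$
$$|\delta p|\le C\nu N\quad\text{outside }\textstyle\bigcup_jI_j,\tag{2.10}$$
$$\|X\|_v\le CN .\tag{2.11}$$
*Moreover, $\|u-u^*\|_\infty\le C\sqrt\mu\,\log^2(1/\mu)$.*

*Proof.* Elimination gives
$$
\begin{aligned}
\delta u&=e+\frac{\delta p}{1+d},& e&=\frac{\mu(f_1/w_1-f_2/w_2)}{1+d},\\
\delta p&=S^*\delta\eta_0-Q\delta u,&\delta\eta_0&=\frac{\nu f_0-\eta_0z}{w_0}.
\end{aligned}\tag{2.12}
$$
Put
$$\Lambda_v=\mu\sum_{i=1,2}\int_0^1\frac{dt}{w_i+\eta_i}\le\sqrt{2\mu}.$$
In Steps 1 and 2 we define $N$ with $1+\Lambda_v/\nu$ in place of $\kappa$. Step 3 removes this modification. Since $w_i(1+d)\ge w_i+\eta_i$, we have $\|e\|_1\le\nu N$. By (2.6),
$$\Big|\int_{T_j}\frac{\nu f_0\,s}{w_0}\,dt\Big|\le C\nu N.\tag{2.13}$$

*Step 1: energy estimate.* The matrix $(S\phi_l(t_j))$ tends to the identity. So there is a combination $\phi$ of the $\phi_l$, with $\|\phi\|_\infty\le C\nu N$, such that $\hat e=e-\phi$ satisfies $S\hat e(t_j)=0$ for all $j$. Then $|S\hat e|\le C\nu N\rho$. The function $\xi=\delta u-\hat e$ solves
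$$\Big(1+d+Q+S^*\frac{\eta_0}{w_0}S\Big)\xi=S^*\Big(\frac{\nu f_0}{w_0}-\frac{\eta_0}{w_0}S\hat e\Big)-Q\hat e+(1+d)\phi .\tag{2.14}$$
Let $\zeta=S\xi$ and $E^2=\|\xi\|_2^2+\int(\eta_0/w_0)\zeta^2$. By (2.1), $\|\zeta\|_{C^1}+\|\zeta''\|_2\le CE$. For $|s|\le\nu$ we have $\eta_0/w_0\asymp\nu^{-3}$, so $|\zeta|\le C\nu E$ somewhere on this interval. Hence $|\zeta(t_j)|\le C\nu E$.

On $T_j$, expand $\zeta=\zeta(t_j)+\zeta'(t_j)s+O(E|s|^{3/2})$. With (2.6) and (2.13), this gives
$$\Big|\int_0^1\frac{\nu f_0\zeta}{w_0}\,dt\Big|\le C\nu NE .$$
The other terms on the right of (2.14), tested with $\xi$, obey the same bound. Indeed, $\int(\eta_0/w_0)(S\hat e)^2\le C\nu^2N^2$, and $d$ is bounded on the support of $\phi$. Therefore $E\le C\nu N$. This proves the bounds on $\delta u$ and $z$ in (2.9), and
$$|X_0|\le CN\nu/\rho,\qquad|\delta\eta_0|\le CN\nu/\rho^2.\tag{2.15}$$

*Step 2: the adjoint.* From (2.13) and $\int\rho\,\eta_0|X_0|\le C\nu N$ we get $|M_j^1|\le C\nu N$. Suppose $\varphi$ is bounded on $[0,1]$ and bounded in $H^2(T_j)$ for all $j$. Taylor expansion and (2.15) give
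$$\int_0^1\varphi\,\delta\eta_0\,dt=\sum_j\varphi(t_j)M_j^0+O(\nu N).\tag{2.16}$$
If $\varphi$ is merely bounded in the Lipschitz norm, the same holds with error $O(\nu N\log(1/\nu))$.

Now $\langle\delta p,\phi_l\rangle=\langle(1+d)(\delta u-e),\phi_l\rangle=O(\nu N)$. So (2.16) with $\varphi=S\phi_l$ yields $|M_j^0|\le C\nu N$. Taking $\varphi=S\bar\xi$ with $\|\bar\xi\|_2\le1$ gives the bound on $\|\delta p\|_2$. Taking $\varphi=k(\cdot,t)$ gives (2.10), and on all of $[0,1]$ it gives
$$|\delta p|\le C\nu N\log(1/\nu).\tag{2.17}$$

*Step 3: comparison of $\Lambda_v$ and $\Lambda$.* Keep $r$ fixed and consider, for $0<\tilde\mu\le\mu$, the points with $w\eta=\tilde{\boldsymbol\mu}(1+r)$. They lie in $\mathcal N_{1/2}(\tilde\mu)$. Their derivative with respect to $\log\tilde\mu$ solves (2.4) with $\|f\|_\infty\le3/2$, so that
$$\tilde\nu N\le C\big(\tilde\nu\log(1/\tilde\nu)+\sqrt{\tilde\mu}\big).$$
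Integrating (2.17) from $0$ to $\mu$ and using (2.5) proves the bound on $\|u-u^*\|_\infty$.

If $\beta>1/2$, integrating (2.10) gives $|p-p^*|\le C\sqrt\mu$ outside the $I_j$. On the $I_j$, the quantity $\big||p|-1\big|$ is bounded below. Hence $w_i+\eta_i\ge cD$ by (2.5), and $\Lambda_v\le C\Lambda$. If $\beta=1/2$, then $\Lambda_v\le\sqrt2\,\nu$. In both cases $1+\Lambda_v/\nu\le C\kappa$, so Steps 1 and 2 hold with the original $N$.

*Step 4: relative changes.* The contribution of $X_0$ to (2.11) is bounded by (2.15). For the control constraints, note that
$$w_1d\ge\frac\mu2\Big(\frac1{w_1}+\frac{w_1}{w_2^2}\Big)\ge\max\Big(\frac{\mu}{2w_1},\frac\mu{w_2}\Big),$$
and symmetrically for $w_2d$. Thus $|e|\le3w_iN/\kappa$ for $i=1,2$. By (2.5), (2.10), and (2.17),
$$|X_i|\le\frac{3N}\kappa+\frac{|\delta p|}{w_i+\eta_i}\le\frac{3N}\kappa+\frac{C\nu N}{\sqrt\mu}.$$
The last inequality in (2.8) completes the proof. ∎

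### 2.3 Drift of the Peaks

We now determine the effect of the junctions on the position $t_j$. Let
$$V=\{\xi\in L^2:\ \xi=0\text{ outside }\Omega,\ S\xi(t_l^*)=0\text{ for all }l\}.$$
By the Lax–Milgram lemma, there is a unique $\xi_j\in V$ with
$$\langle\xi_j,\xi+Q\xi\rangle+\sum_l\frac{m_l}{a_l}(S\xi_j)'(t_l^*)\,(S\xi)'(t_l^*)=(S\xi)'(t_j^*)\qquad\text{for all }\xi\in V.$$
By Assumption 2.1, there are then unique numbers $\lambda_l$ such that $\xi_j$ coincides on $\Omega$ with
$$\chi_j=\sum_l\Big(\delta_{jl}-\frac{m_l}{a_l}(S\xi_j)'(t_l^*)\Big)k_t(t_l^*,\cdot)+\sum_l\lambda_lk(t_l^*,\cdot)-Q\xi_j .\tag{2.18}$$
This *influence function* is bounded on $[0,1]$ and continuous away from the touch points. The signed counterpart of $K$ is
$$K_j(\mu)=-\int_0^1\frac{\operatorname{sgn}(p^*)\,\chi_j}{D}\,dt .$$
A dot denotes the derivative $\mu\,d/d\mu$ along the central path.

**Theorem 2.5.** *Assume that $Z$ has measure zero and that $\kappa(\mu)\to\infty$. Then, on the central path,*
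$$t_j-t_j^*=-\frac1{a_j}\int_0^\mu K_j(\tilde\mu)\,d\tilde\mu+o(\Lambda),\tag{2.19}$$
*and, locally uniformly in $x$,*
$$\frac{\dot w_0}{w_0}(t_j+\ell_jx)=\frac{m_j\,\mu K_j}{2\pi\nu}\,\frac{2x}{1+x^2}+o(\kappa).\tag{2.20}$$

*Proof.* The tangent $\dot v$ solves (2.4) with $f=(\beta,1,1)$. So Theorem 2.4 applies with $N\asymp\kappa$ and $\nu N\asymp\Lambda$, and we keep its notation. By assumption, $\nu=o(\Lambda)$. Since $Z$ is a null set, dominated convergence gives $\Lambda=o(\sqrt\mu)$.

*The junctions.* Integrating (2.10) shows that $p-p^*=o(\sqrt\mu)$ outside the $I_l$. On $\{p^*\ge1/2\}$ we have $w_1\ge1$ and $\eta_1\le\mu$. Hence, uniformly on this set,
$$w_2(1+d)=\sqrt{(1-p-\eta_1)^2+4\mu}+O(\mu)=(1+o(1))D .$$
The set $\{p^*\le-1/2\}$ is symmetric, and elsewhere both $e$ and $\mu/D$ are $O(\mu)$. Therefore
$$e=-(1+o(1))\operatorname{sgn}(p^*)\,\mu/D+O(\mu).$$
Furthermore, $1/(1+d)$ tends boundedly almost everywhere to the indicator of $\Omega$, and $\|\dot p\|_2\le C\Lambda$. From (2.12) we obtain
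$$\langle\chi_j,\dot u\rangle=\mu K_j+\langle\xi_j,\dot p\rangle+o(\Lambda).\tag{2.21}$$

*The peaks.* On $I_l$ we have $|e|\le C\mu$, so $\|z''\|_{L^2(I_l)}\le C\Lambda$ by (2.1). Consequently $z'(t_l^*)=z'(t_l)+o(\Lambda)$ and, locally uniformly in $x$,
$$z(t_l+\ell_lx)=z(t_l)+z'(t_l)\ell_lx+o(\nu\Lambda).\tag{2.22}$$
Substitute $s=\ell_lx$ in the following integrals. The bound $|z|\le C\Lambda\rho$ and (2.6) supply integrable majorants, so (2.7) and (2.22) give
$$\int_{T_l}\frac{\nu z}{w_0^2}\,dt=\frac{2\pi\nu}{a_l^2\ell_l^3}\,z(t_l)+o(\kappa),\qquad\int_{T_l}\frac{\nu sz}{w_0^2}\,dt=\frac{m_l}{a_l}\,z'(t_l)+o(\Lambda).$$
The first integral equals $\beta\int_{T_l}\eta_0-M_l^0=O(1)$. The second equals $-M_l^1+O(\nu)$ by (2.6). Thus
$$z(t_l)=o(\nu\Lambda),\qquad M_l^1=-\frac{m_l}{a_l}z'(t_l^*)+o(\Lambda).\tag{2.23}$$

*Duality.* The function $\zeta=S\xi_j$ belongs to $W^{2,\infty}$, and $\zeta(t_l)\to0$. By (2.15),
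$$\int\rho^2|\dot\eta_0|\le C\nu(1+\|X_0\|_1)\le C\nu\big(1+\Lambda\log(1/\nu)\big)=o(\Lambda).$$
Expanding $\zeta$ at the $t_l$ and using (2.9) and (2.23), we find
$$\langle\xi_j,\dot p\rangle=-\sum_l\frac{m_l}{a_l}\zeta'(t_l^*)z'(t_l^*)-\langle Q\xi_j,\dot u\rangle+o(\Lambda).$$
On the other hand, (2.18) and $z(t_l^*)=o(\Lambda)$ give
$$\langle\chi_j,\dot u\rangle=z'(t_j^*)-\sum_l\frac{m_l}{a_l}\zeta'(t_l^*)z'(t_l^*)-\langle Q\xi_j,\dot u\rangle+o(\Lambda).$$
Comparison with (2.21) yields
$$z'(t_j^*)=\mu K_j+o(\Lambda).$$
Together with (2.7), (2.22), and (2.23), this proves (2.20). Finally, $z'(t_j^*)$ is the derivative of $w_0'(t_j^*)$ with respect to $\log\mu$. Integration, (2.8), and Lemma 2.3 give (2.19). ∎

## 3 Complexity of Path Following

Both bounds will be expressed by
$$\mathcal K(\mu)=\int_\mu^1\kappa(\tilde\mu)\,\frac{d\tilde\mu}{\tilde\mu}.$$

### 3.1 A Short Step Method

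Given $(v,\mu)$ with $v\in\mathcal V$, put $\mu^+=(1-\epsilon/\kappa(\mu))\mu$. Compute the direction $\delta v$, parallel to $\mathcal V$, from
$$\partial_w\psi\,\delta w_i+\partial_\eta\psi\,\delta\eta_i=-\psi-\partial_\mu\psi\,(\mu_i^+-\mu_i),\tag{3.1}$$
where $\psi$ and its derivatives are evaluated at $(w_i,\eta_i;\mu_i)$. Set $v^+=v+\delta v$. This combines a tangential predictor and an undamped Newton corrector in one linear solve.

**Theorem 3.1.** *There is $\bar\mu>0$ such that the following holds for every sufficiently small $\epsilon>0$. Start with a parameter at most $\bar\mu$ and a point $v\in\mathcal V$ with $w,\eta>0$ and $\|r\|_v\le\epsilon$.*

1. *All iterates of (3.1) are well defined and satisfy $w,\eta>0$ and $\|r\|_v\le\epsilon$. Each segment $[v,v^+]$ lies in $\mathcal N_{C\epsilon}(\mu)$.*
2. *The parameter falls below any prescribed $\mu$ after at most $1+2\mathcal K(\mu)/\epsilon$ steps.*
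3. *If $\beta=1/2$, then $\mu^+\le(1-2\epsilon/3)\mu$ in every step, and the controls converge r-linearly to $u^*$ in $L^\infty$.*

*Proof.* System (3.1) is uniquely solvable by Lemma 2.2. Put $X=\delta w/w$, $Y=\delta\eta/\eta$, and $\sigma_i=1-\mu_i^+/\mu_i\le\epsilon/\kappa$. Dropping the index $i$, let $G=\sqrt{w^2+\eta^2+2\mu}$ and $\Sigma=w+\eta+G$. Then
$$\psi=\frac{2\mu r}\Sigma,\qquad G-w=\eta-\psi,\qquad G-\eta=w-\psi,\qquad2G=\Sigma-\psi .$$
Multiplying (3.1) by $G/\mu$ therefore turns it into (2.4) with
$$f=-\sigma-r+R,\qquad R=r\Big(\frac{2w}\Sigma X+\frac{2\eta}\Sigma Y+\frac{2\mu}{\Sigma^2}\,r\Big).$$
All three fractions lie in $[0,1]$. Since $(1+r)(X+Y)=f$, the new residual is given by
$$(1-\sigma)\,r^+=R+(1+r)XY.\tag{3.2}$$

Let $H=\|X\|_v+\|Y\|_\infty$, so that $\|R\|_v\le\epsilon(H+\epsilon)$. Apply Theorem 2.4 with $b=-\sigma_0$, and use $\|Y\|_\infty\le2\|f\|_\infty+\|X\|_\infty$. This gives $H\le C(\epsilon+\epsilon H)$, hence $H\le C\epsilon$ for small $\epsilon$.

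Positivity and the assertion about the segment follow, and (3.2) gives $\|r^+\|_v\le C\epsilon^2$. As $w_0^+\ge w_0/2$ and $\kappa(\mu^+)\le2\kappa(\mu)$, the norm at $(v^+,\mu^+)$ is at most twice the norm at $(v,\mu)$. Thus $\|r^+\|_{v^+}\le C\epsilon^2\le\epsilon$, which proves part 1.

On $[\mu^+,\mu]$ we have $\kappa\ge\kappa(\mu)/2$, so each step increases $\mathcal K$ by at least $\epsilon/2$. This proves part 2. For $\beta=1/2$, (2.8) gives $\kappa\le3/2$. Part 3 then follows from the error bound in Theorem 2.4. ∎

### 3.2 Lower Bounds

The lower bounds require that the effects of the junctions do not cancel. We assume that $Z$ has measure zero and that, for some $j$ and all small $\mu$,
$$\mu|K_j(\mu)|\ge c\big(\Lambda(\mu)+\nu\log(1/\mu)\big).\tag{3.3}$$
Since $|K_j|\le CK$, this implies $\kappa\to\infty$, so Theorem 2.5 applies. If $\beta=1$ and $Z\neq\emptyset$, the Lipschitz continuity of $p^*$ gives $K\ge c\log(1/\mu)$. In that case (3.3) just says $|K_j|\ge cK$.

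**Predictors of arbitrary order.** A drifting peak keeps moving into positions that earlier peaks did not cover. This forces a large dimension.

**Theorem 3.2.** *Assume that $Z$ is a null set and that (3.3) holds. There is $\epsilon_0>0$ such that the following holds for every sufficiently small fixed $\bar\mu$ and all sufficiently small $\mu$. Let $\Gamma$ be a continuous curve in $\bigcup_{\tilde\mu\le\bar\mu}\mathcal N_{\epsilon_0}(\tilde\mu)$ that meets both $\mathcal N_{\epsilon_0}(\bar\mu)$ and $\mathcal N_{\epsilon_0}(\mu)$. Then every linear subspace of $L^1$ that approximates the multipliers $\eta_0$ of all points of $\Gamma$ to within $m_j/2$ has dimension at least $c\,\mathcal K(\mu)$.*

*Proof.* By continuity, $K_j$ has constant sign for small parameters. So (2.19) and (3.3) give $|w_0'(t_j^*)|\asymp\Lambda$ on the central path.

Let $v\in\mathcal N_{\epsilon_0}(\tilde\mu)$. Join it to $v(\tilde\mu)$ through the points with $w\eta=\tilde{\boldsymbol\mu}(1+\lambda r)$, $0\le\lambda\le1$. Their $\lambda$-derivative solves (2.4) with $f=r$. By (2.9) and (3.3), $w_0'(t_j^*)$ changes along the way by at most
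$$C\epsilon_0\,\tilde\nu\big(\log(1/\tilde\nu)+\kappa(\tilde\mu)\big)\le C\epsilon_0\Lambda(\tilde\mu).$$
For small $\epsilon_0$, we conclude that
$$|t_j(v)-t_j^*|\asymp\Lambda(\tilde\mu)\qquad\text{for all }v\in\mathcal N_{\epsilon_0}(\tilde\mu).\tag{3.4}$$

Consider the numbers $\hat\mu=16^{-i}$ in $[C\mu,c\bar\mu]$, and write $\hat\Lambda=\Lambda(\hat\mu)$. The position $t_j(v)$ is continuous in $v$. By (3.4) and (2.8), $|t_j-t_j^*|$ therefore takes every value in $[\hat\Lambda/2,\hat\Lambda]$ on $\Gamma$, and it does so at points with $\tilde\mu\asymp\hat\mu$. By Lemma 2.3, the multiplier of such a point has mass at least $3m_j/4$ on $I_j$. At least $7/8$ of this mass lies in an interval $U$ of length $C\hat\mu^\beta$ centered at $t_j$.

We can thus choose at least $c\kappa(\hat\mu)$ points of $\Gamma$ whose intervals $U$ are disjoint and contained in $\{\hat\Lambda/2<|t-t_j^*|<\hat\Lambda\}$. By (2.8), these shells are disjoint for different $\hat\mu$. Since $\kappa$ varies by a bounded factor between consecutive $\hat\mu$, the total number of points is at least $c\sum\kappa(\hat\mu)\ge c\,\mathcal K(\mu)$ for small $\mu$.

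Let $U_1,U_2,\dots$ be the chosen intervals. Let $\tilde\eta^1,\tilde\eta^2,\dots$ be elements of the subspace within $m_j/2$ of the corresponding multipliers. Then
$$\int_{U_l}\tilde\eta^{\,l}-\sum_{i\ne l}\Big|\int_{U_i}\tilde\eta^{\,l}\Big|\ge\Big(\frac78-\frac18\Big)\frac{3m_j}4-\frac{m_j}2>0 .$$
The matrix $(\int_{U_i}\tilde\eta^{\,l})$ is strictly diagonally dominant by columns. Hence the $\tilde\eta^{\,l}$ are linearly independent. ∎

*Remark 3.3.* Suppose a method builds its curve from linear combinations of the starting point and the solutions of $L$ linear systems. If the curve stays in the neighborhood, then $L+1\ge c\,\mathcal K(\mu)$. This covers polygons, higher order predictors, and multiple correctors. For small $\epsilon$ it covers the polygon of Theorem 3.1, so that method is optimal up to a constant factor. Taking for $\Gamma$ the central path itself, the bound also covers infeasible methods that track the whole curve of multipliers to within $m_j/2$ in $L^1$.

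**The tangential predictor.** The predictor of [14], computed exactly from a point on the path, is $\hat v=v(\mu)-\Delta\tau\,\dot v(\mu)$, with target parameter $\mu e^{-\Delta\tau}$. For this predictor the critical stepsize can be determined including the constant.

**Theorem 3.4.** *Assume that $Z$ is a null set and that (3.3) holds. Put*
$$\Theta(\mu)=\max_l\frac{m_l\,\mu|K_l(\mu)|}{2\pi\nu},$$
*and fix $\epsilon\in(0,1)$. For sufficiently small $\mu$:*

1. *If $0\le\Delta\tau\le(1-\epsilon)/\Theta$, all slacks and multipliers of $\hat v$ are positive.*
2. *If $\Delta\tau\ge(1+\epsilon)/\Theta$, then $\|\psi(\hat w_0,\hat\eta_0;\hat\nu)\|_\infty\ge c\epsilon/\nu$ for every $\hat\nu\ge0$.*

*Proof.* With $X=\dot w/w$ and $Y=\dot\eta/\eta$, we have $X+Y=(\beta,1,1)$. By (3.3), $\Theta\asymp\kappa\to\infty$. By (2.11), $X_1$ and $X_2$ are bounded. By (2.20) and the decay in (2.15), both $\|X_0\|_\infty$ and $\|Y_0\|_\infty$ equal $(1+o(1))\Theta$. This proves part 1.

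At one of the points $t_l\pm\ell_l$ we have $Y_0=(1+o(1))\Theta$ and $\eta_0\asymp1/\nu$. There,
$$\hat\eta_0=\eta_0(1-\Delta\tau\,Y_0)\le-c\epsilon/\nu .$$
The function $\hat\eta_0$ is continuous, and $\psi(w,\eta;\hat\nu)\le\eta$ always holds. This proves part 2. ∎

**Transversal junctions.** We finally specialize to control constraints that enter and leave their bounds transversally. Note that $p^*$ is continuously differentiable away from the touch points.

**Corollary 3.5.** *Let $\beta=1$. Suppose $Z\subset(0,1)$ is finite and $(p^*)'\ne0$ on $Z$. Put*
$$\gamma_l=-\sum_{\theta\in Z}\frac{p^*(\theta)\,\chi_l(\theta)}{|(p^*)'(\theta)|},$$
*and assume $\gamma_j\ne0$ for some $j$. Then*
$$t_j-t_j^*\sim-\frac{\gamma_j}{a_j}\,\mu\log\frac1\mu ,$$
*and the bounds of Theorems 3.1 and 3.2 are both of order $\log^2(1/\mu)$. A method that predicts tangentially from points on the path, and keeps the predicted residuals (2.3) bounded in $L^\infty$, needs at least*
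$$\Big(\frac{\max_lm_l|\gamma_l|}{4\pi}-o(1)\Big)\log^2\frac1\mu$$
*steps to reach $\mu$.*

*Proof.* A junction $\theta$ contributes $(1+o(1))\log(1/\mu)/|(p^*)'(\theta)|$ to $K$. Hence $K\asymp\log(1/\mu)$ and $K_l=(\gamma_l+o(1))\log(1/\mu)$. So (3.3) holds, $\mathcal K\asymp\log^2(1/\mu)$, and (2.19) gives the drift.

Put $\tau=\log(1/\mu)$. By Theorem 3.4, bounded residuals require
$$\tau\,\Delta\tau\le\frac{2\pi+o(1)}{\max_lm_l|\gamma_l|}.$$
The increment of $\tau^2/2$ in one step obeys the same bound, and summation gives the last claim. ∎

## 4 The Double Integrator with a Touch Point

Consider
$$\min\ \frac12\int_0^1(u-u_d)^2\,dt\qquad\text{subject to}\qquad y''=u,\quad|u|\le1,\quad y\ge0 .$$
Here $Q=0$ and $k(t,s)=(t-s)_+$.

**A transversal junction.** Take $u_d=1/2$, $y(0)=19/192$, and $y'(0)=-7/16$. Put
$$p^*(t)=\tfrac12+2\big(\tfrac12-t\big)_+,\qquad u^*=\min(1,p^*).$$
Then $\int_0^{1/2}u^*\,dt=7/16$ and $\int_0^{1/2}tu^*\,dt=19/192$. So the state is strictly convex with a double zero at $t_1^*=1/2$. Assumption 2.1 holds with $m_1=2$ and $a_1=1/2$. The only junction is $\theta=1/4$, where $(p^*)'=-2$.

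By (2.18), $\chi_1$ vanishes for $t>1/2$ and has the form $b+\lambda(\frac12-t)$ for $t<1/2$. The conditions
$$\int_{1/4}^{1/2}\big(\tfrac12-t\big)\chi_1\,dt=0,\qquad b=1-4\int_{1/4}^{1/2}\chi_1\,dt$$
give $\lambda=-6b$ and $b=4/5$. Thus $\chi_1(1/4)=-2/5$ and $\gamma_1=1/5$.

For $\beta=1$, the peak has half-width $\ell_1=2\pi\mu$, and
$$t_1=\frac12-\Big(\frac25+o(1)\Big)\mu\log\frac1\mu,\qquad\Theta\sim\frac1{5\pi}\log\frac1\mu .$$
So the $\log^2$ law holds already for this problem. The leading term of $\Theta$ is only about $0.6$ at $\mu=10^{-4}$. The effect is therefore compatible with nearly constant reduction factors at moderate accuracy.

**A tangential junction.** For an integer $l\ge1$, put $m_1=4^{-2l}$ and
$$u_d=1-\big(t-\tfrac14\big)^{2l}-m_1\big(\tfrac12-t\big),\qquad u^*=p^*=u_d+m_1\big(\tfrac12-t\big)_+ .$$
Choose the initial values so that the state of $u^*$ has a double zero at $1/2$. We have $0<p^*\le1$, with equality only at $t=1/4$, so Assumption 2.1 holds.

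The same computation as before gives $\chi_1=b\,(1-3(\frac12-t))$ for $t<1/2$, with $b=(1+m_1/(8a_1))^{-1}$. Hence $\chi_1(1/4)\ne0$ and
$$|K_1|\asymp K\asymp\mu^{-1/2+1/(4l)}.$$
For $\beta>\frac12+\frac1{4l}$, condition (3.3) holds, and the bounds of Theorems 3.1 and 3.2 are both of order
$$\mathcal K(\mu)\asymp\mu^{-(\beta-1/2-1/(4l))}.$$
Since $l$ is arbitrary, $\beta=1/2$ is the only exponent in $[1/2,1]$ for which a constant reduction factor can be maintained, within every narrow neighborhood, on all problems satisfying Assumption 2.1.

## Conclusion

For linear-quadratic problems with nondegenerate touch points, the speed of path following is governed by the ratio between the displacement of the multiplier peaks and their width. With one common parameter and transversal junctions whose effects do not cancel, the complexity within a narrow neighborhood is of order $\log^2(1/\mu)$. Relaxing the state constraint by $\sqrt\mu$ gives linear convergence from a starting point near the path, without changing the structure of the Newton systems.

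The lower bounds do not exclude faster methods that leave the neighborhood and tolerate large residuals. Boundary arcs of the state constraint, nonlinear dynamics, and controls that enter the cost only linearly are not covered. In particular, the windshear problem of [14] lies outside the class treated here.
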